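\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gr}{\mathtt{Gr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\G}{G^{r}_{n,p}}
\newcommand{\eps}{\epsilon}

\title{Half-optimal greedy orders for independent sets\\ in sparse inhomogeneous random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Erd\H{o}s--R\'enyi graph of large average degree, the greedy algorithm finds an independent set of about half the maximum size. We prove that this guarantee does not depend on homogeneity. Suppose the edges of an $n$-vertex random graph are independent, with arbitrary probabilities whose maximum is $o(1/\log n)$. Then there is a vertex order, fixed before the graph is drawn, for which the expected size of the greedy set is at least $1/2-o(1)$ times the expected stability number. The constant $1/2$ is best possible. The bound extends to boundedly dependent edges, losing a factor that measures the dependence, and to arbitrary nonnegative vertex weights when the edge probabilities are $(\log n)^{-\omega(1)}$. For independent edges whose probabilities are within a constant factor of $d/n$, with $d$ a large enough constant, we also prove that no stable algorithm beats the best greedy order by a factor $1+\eps$. This covers local algorithms and normalised polynomials of degree $o(n)$. In the recursive Markov random graphs of Gupte and Zhu, the order from the newest vertex to the oldest is asymptotically half-optimal in expectation for every fixed decay parameter $r<1$, and no stable algorithm beats it by a factor $1+\eps$ when $r$ is close enough to $1$.

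\medskip\noindent\textbf{Keywords.} Independent sets, Greedy algorithm, Inhomogeneous random graphs, Entropy, Local algorithms

\smallskip\noindent\textbf{MSC.} 05C80, 05C69, 90C27, 68Q87
\end{abstract}

\section{Introduction}

A set of vertices in a graph $G$ is independent if it spans no edge, and the stability number $\alpha(G)$ is the largest size of such a set. The simplest heuristic for this NP-hard problem scans the vertices in an order $\pi$ and keeps each vertex that has no neighbour among those already kept. We call its output $\Gr_\pi$. This greedy algorithm is poor in the worst case, but Grimmett and McDiarmid \cite{GM} showed that in the Erd\H{o}s--R\'enyi graph $G_{n,p}$ with fixed $p$ it reaches half of the optimum asymptotically. The ratio is the same in $G_{n,d/n}$ for large $d$, where greedy finds about $n\log d/d$ vertices and the optimum is about twice this \cite{Frieze}. Karp \cite{Karp} asked whether an efficient algorithm can do better. In $G_{n,d/n}$ it is known that local algorithms \cite{GS,RV} and low-degree polynomials \cite{Wein,HS} cannot.

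Models of real networks have unequal edge probabilities \cite{BJR} and often dependent edges \cite{FS}. Here the theory has been developed one model at a time. Independent sets have been studied in dense graphon models \cite{DHM} and block models \cite{MPST,IK}, and greedy in a uniformly random order has been analysed for given degree sequences \cite{BJL} and locally convergent graphs \cite{KMMS}. Once the vertices are not exchangeable, the order matters. Gupte and Zhu \cite{GZ} met this issue in their \emph{recursive Markov random graph} $\G$. In that model each vertex $v_i$, independently of the others, chooses its edges to $v_1,\dots,v_{i-1}$ by a Markov chain $X^i_1,\dots,X^i_{i-1}$ of indicators. With $p_j=\P\{X^i_j=1\}$ and $p_1=p$, the transitions are
\begin{equation}\label{eq:markov}
\P\{X^i_j=1\mid X^i_{j-1}=0\}=p_{j-1},\qquad \P\{X^i_j=1\mid X^i_{j-1}=1\}=r\,p_{j-1}.
\end{equation}
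For $r<1$ they bound the performance ratio of greedy by a power of $n$ for the order $v_1,\dots,v_n$, and by $O(\log n)$ for the minimum-degree rule. They ask whether a logarithmic loss is real, and whether greedy is nearly optimal among local search algorithms.

These questions can be put to any random graph. How much of the optimum does the best greedy order retain, and can a more sophisticated algorithm retain more? We study them without assuming a kernel, a block structure or any symmetry. The law of the graph enters through a matrix, as follows.

\begin{definition}\label{def:model}
Let $Q=(q_{uv})$ be a symmetric nonnegative matrix with zero diagonal, indexed by an $n$-element set $V$, and let $\beta\ge1$. A random graph $G$ on $V$ is a \emph{$(Q,\beta)$-graph} if
\begin{itemize}
\item[(A)] each $J\subseteq V$ is independent with probability at most $\exp\bigl(-\beta^{-1}\sum_{\{u,v\}\subseteq J}q_{uv}\bigr)$, and
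\item[(B)] given the status of all other pairs, $uv$ is a non-edge with probability at least $e^{-q_{uv}}$.
\end{itemize}
It is \emph{recursive} if, in addition, $V=\{1,\dots,n\}$, there are independent finitely-valued random variables $X^1,\dots,X^n$ (the \emph{rows}) such that $X^v$ determines the neighbours of $v$ in $\{1,\dots,v-1\}$, and
\begin{itemize}
\item[(A$'$)] for $J\subseteq\{1,\dots,v-1\}$, the probability that $v$ has no neighbour in $J$ is at most $\exp\bigl(-\beta^{-1}\sum_{u\in J}q_{uv}\bigr)$.
\end{itemize}
\end{definition}

Independent edges with probabilities $p_{uv}<1$ give a recursive $(Q,1)$-graph with $q_{uv}=-\log(1-p_{uv})$. Any random graph whose conditional non-edge probabilities lie in $[e^{-q_{uv}},e^{-q_{uv}/\beta}]$ is a $(Q,\beta)$-graph, however its edges interact. We shall see that $\G$ without its first $\sqrt n$ vertices is a recursive $(Q,1+o(1))$-graph.

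\paragraph{Outline.}
Section~\ref{sec:results} states the results and their consequences, and compares them with earlier work. Section~\ref{sec:prelim} relates the greedy algorithm to a deterministic optimisation problem. Section~\ref{sec:tech} states three technical lemmas, whose proofs are postponed to Section~\ref{sec:proofs}. The lower bounds for greedy are proved in Section~\ref{sec:lower} and the upper bound for stable algorithms in Section~\ref{sec:upper}. Section~\ref{sec:markov} treats $\G$.

\paragraph{Notation.}
Logarithms are natural, and w.h.p.\ means with probability tending to $1$ as $n\to\infty$. We identify a set with its indicator vector. For $x\in[0,1]^V$ and $S\subseteq V$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Let $H(t)=-t\log t-(1-t)\log(1-t)$, and put
\[
q_*=\max_{u,v}q_{uv},\qquad |x|=\sum_v x_v,\qquad H(x)=\sum_vH(x_v),\qquad \En(x)=\sum_{\{u,v\}}q_{uv}x_ux_v .
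\]
We call $(Qx)_v$ the \emph{load} of $x$ on $v$. Shannon entropy and mutual information are written $\Ent$ and $\MI$. For weights $w\in\mathbb{R}_{\ge0}^V$, the largest weight $w\cdot I$ of an independent set $I$ is $\alpha_w(G)$.

\section{Summary of Results}\label{sec:results}

Call $y\in[0,1]^V$ a \emph{greedy vector} if there is a total order $\prec$ on $V$ with
\begin{equation}\label{eq:greedyvec}
y_v\le\exp\Bigl(-\sum_{u\prec v}q_{uv}y_u\Bigr)\qquad\text{for all }v\in V.
\end{equation}
Let $\Gamma_w(Q)$ be the maximum of $w\cdot y$ over greedy vectors, and write $\Gamma(Q)$ when all weights are $1$. In the statements below, $\pi$ ranges over deterministic orders. It may depend on the law of $G$, but not on the outcome. Our main result is the following.

\begin{theorem}\label{thm:half}
Let $G$ be a $(Q,\beta)$-graph and let $\xi=q_*\log\bigl(en/\E\alpha(G)\bigr)$. Then
\[
\max_\pi\E|\Gr_\pi|\;\ge\;\Gamma(Q)\;\ge\;\frac{1-6\xi^{1/5}}{2\beta}\,\E\alpha(G).
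\]
\end{theorem}

The theorem requires no lower bound on the edge probabilities or the degrees, and these may vary over any number of scales. With a somewhat stronger upper bound on $q_*$, it holds for all weights.

\begin{theorem}\label{thm:weighted}
For every $\eps\in(0,1)$ there is $C$ such that the following holds. If $G$ is a $(Q,\beta)$-graph with $n\ge3$ and $q_*\le(\log n)^{-C}$, then for every $w\ge0$,
\[
\max_\pi\E[w\cdot\Gr_\pi]\;\ge\;\Gamma_w(Q)\;\ge\;\frac{1-\eps}{2\beta}\,\E\alpha_w(G).
\]
\end{theorem}

We turn to upper bounds. An \emph{online} algorithm repeatedly chooses a new vertex, using only its own coins and the graph induced on the vertices chosen earlier. It then sees the edges from the new vertex to the earlier ones, and accepts or rejects it irrevocably, keeping the accepted set independent. In sparse graphs with independent edges, such adaptivity gains nothing asymptotically.

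\begin{proposition}\label{prop:online}
Let $G$ have independent edges, let $q_{uv}=-\log(1-p_{uv})$, and suppose $\eta:=\sqrt{2q_*\log n}<1$. Then every online algorithm accepts at most $\Gamma(Q)/(1-\eta)+1$ vertices in expectation.
\end{proposition}

The next class of algorithms may look at the entire graph.

\begin{definition}\label{def:stable}
Consider a sequence of random graphs with independent rows $X=(X^1,\dots,X^n)$, and let $X^{(v)}$ be $X$ with row $v$ resampled. A sequence of maps $f(X)\in\mathbb{R}^n$, possibly also depending on an independent random seed, is \emph{stable} if, with the seed held fixed under resampling,
\[
\frac1n\sum_{v=1}^n\E\|f(X)-f(X^{(v)})\|_2^2=o(n).
\]
\end{definition}

For an algorithm that outputs a set, this says that redrawing the row of a random vertex changes the output by $o(n)$ vertices on average. Our theorem on stable algorithms uses the density condition
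\begin{equation}\label{eq:D}
q_*\le\frac dn\qquad\text{and}\qquad |J|+2\En(J)\ge\frac{d}{Kn}|J|^2\quad\text{for all }J\subseteq V. \tag{D}
\end{equation}
For $n\ge d$ it holds whenever all off-diagonal entries lie in $[d/(Kn),d/n]$. It also allows many entries to vanish.

\begin{theorem}\label{thm:stable}
For all $\eps\in(0,1)$ and $K\ge1$ there is $d_0$ such that the following holds for every fixed $d\ge d_0$. Consider a sequence of recursive $(Q,\beta)$-graphs satisfying \eqref{eq:D}, with $\beta\to1$ as $n\to\infty$, and let $f$ be stable. Then w.h.p.\ every independent set $I$ with $\|f(X)-I\|_2^2\le n/d$ satisfies
\[
|I|\le(1+\eps)\,\Gamma(Q).
\]
\end{theorem}

In this setting, local algorithms of fixed radius are stable, even when they know the vertex labels. So are polynomials of degree $o(n)$ in the edge indicators with $\E\|f\|_2^2=O(n)$, and so is $\Gr_\pi$ itself (Lemma~\ref{lem:examples}). Thus, under \eqref{eq:D} and as $d\to\infty$, the number $\Gamma(Q)$ is the threshold for stable algorithms, and a fixed greedy order attains it in expectation.

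\subsection{Some Consequences}

\begin{corollary}\label{cor:indep}
Consider random graphs with independent edges and expected average degree $\bar d$. If $\max_{u,v}p_{uv}\cdot\log(2+\bar d)\to0$, and in particular if $\max_{u,v}p_{uv}=o(1/\log n)$, then $\max_\pi\E|\Gr_\pi|\ge(\frac12-o(1))\,\E\alpha(G)$.
\end{corollary}
\begin{proof}
Tur\'an's theorem and Jensen's inequality give $\E\alpha(G)\ge n/(1+\bar d)$. Hence $\xi\to0$ in Theorem~\ref{thm:half}.
\end{proof}

The weighted theorem gives a guarantee at every vertex simultaneously.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:weighted}, let $I$ be an independent set chosen with full knowledge of $G$. There is a random order $\pi$, independent of $G$, such that $\P\{v\in\Gr_\pi\}\ge\frac{1-\eps}{2\beta}\P\{v\in I\}$ for every $v$.
\end{corollary}
\begin{proof}
Consider the finite game in which one player picks an order $\pi$, the other picks a vertex $v$, and the first receives $\P\{v\in\Gr_\pi\}-\frac{1-\eps}{2\beta}\P\{v\in I\}$. By Theorem~\ref{thm:weighted}, every mixed strategy $w$ of the second player has a response with nonnegative payoff. The minimax theorem supplies the random order.
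\end{proof}

For the recursive Markov random graph, the order can be named.

\begin{corollary}\label{cor:markov}
Fix $p\in(0,1]$ and $r\in(0,1)$, and let $g_n$ be the expected size of the greedy set of $\G$ in the order $v_n,v_{n-1},\dots,v_1$.
\begin{enumerate}
\item[(a)] We have $g_n\ge(\frac12-o(1))\,\E\alpha(\G)$.
\item[(b)] For every $\eps\in(0,1)$ there is $r_0<1$ such that, if $r\ge r_0$, every stable algorithm that outputs an independent set of $\G$ w.h.p.\ outputs at most $(1+\eps)g_n$ vertices.
\end{enumerate}
\end{corollary}

So greedy, with the vertices sorted from newest to oldest, has no logarithmic loss in expectation. Part (b) answers the optimality question of \cite{GZ} for $r$ near $1$, with stable algorithms in the place of local search.

\subsection{Discussion}

The constant $1/2$ cannot be improved, because all orders are equivalent in $G_{n,d/n}$ and their ratio tends to $1/2$ as $d\to\infty$. Some restriction on the edge probabilities is also necessary. Take $k2^{\binom k2}$ parts of size $k$, with edge probability $1/2$ inside parts and $1$ between parts. With probability at least $1-e^{-k}$ some part spans no edge, so that $\alpha=k$. Yet $\Gr_\pi$ stays in the part containing its first vertex and has expected size $O(\log k)$.

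The threshold in Theorem~\ref{thm:stable} need not be half of the optimum. Fix $K\ge2$, let $n=Km$, place the vertices on a cycle, and take independent edges with $q_{uv}=\frac dn(1-\operatorname{dist}(u,v)/m)_+$ for $u\ne v$. The circulant matrix $Q+\frac dn\mathrm{Id}$ is positive semidefinite with row sums $d/K$, so \eqref{eq:D} holds. The first moment bound \eqref{eq:first} below gives $\alpha\le(2+\delta)Kn\log d/d$ w.h.p.\ for any $\delta\in(0,1)$ and large $d$. Now scan an arc of $n-m$ vertices from one end. Each vertex sees only half of its row sum, so the constant $(2-\delta)K\log d/d$ on this arc is a greedy vector for large $d$. The ratio is therefore close to $1$ when $K$ and then $d$ are large. This resembles threshold saturation under spatial coupling \cite{HMU}.

We know of no earlier guarantee for greedy that is uniform over all sparse matrices of edge probabilities. The difficulty is that one cannot compute $\alpha(G)$ in this generality, so the order has to be extracted from the optimal set itself. We condition on a small amount of information about that set, until its coordinates are nearly pairwise independent. The conditional marginals then satisfy a first moment inequality on every subset of vertices, and a peeling argument turns half of any such vector into a greedy order. The conditioning step is a variant of the pinning or correlation-rounding lemma of \cite{Montanari,RT}; see \cite{BH} for its use on graphs of large degree. Our version bounds the correlations at each vertex by the entropy remaining there. First moment conditions imposed on all subsets appear in \cite{DHM,MPST,IK}.

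The closest predecessors of Theorem~\ref{thm:stable} treat $G_{n,d/n}$ \cite{RV,Wein,HS} and balanced independent sets in random bipartite graphs \cite{PW}. Variational algorithmic thresholds are known for multi-species spherical spin glasses \cite{HS2}, and online algorithms on Erd\H{o}s--R\'enyi graphs are studied in \cite{GKW}. Our chain of overlapping sets is adapted from Wein \cite{Wein}, and the use of positivity along a resampling chain follows Huang and Sellke \cite{HS}. The new step is to find, for an arbitrary matrix satisfying \eqref{eq:D}, a set of vertices and a local entropy to which those arguments apply.

Theorems~\ref{thm:half} and~\ref{thm:weighted} concern expectations and prove that a good order exists. They do not give an efficient procedure for computing it from an arbitrary $Q$. Two further points remain open.

\begin{question}
How slowly may $\max_{u,v}p_{uv}$ tend to zero, as a function of $n$, in Corollary~\ref{cor:indep}?
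\end{question}

\begin{question}
Does Theorem~\ref{thm:stable} hold for local algorithms if the second part of \eqref{eq:D} is weakened to $\max_{J\neq\emptyset}|J|^2/(|J|+2\En(J))\le\delta\,\Gamma(Q)$, with $\delta$ small in terms of $\eps$?
\end{question}

\section{Preliminaries on Greedy Vectors}\label{sec:prelim}

Lowering coordinates preserves \eqref{eq:greedyvec}. We first show that greedy vectors can be realised without loss, which gives the first inequality in Theorems~\ref{thm:half} and~\ref{thm:weighted}.

\begin{lemma}\label{lem:realise}
If $G$ satisfies (B), then $\max_\pi\E[w\cdot\Gr_\pi]\ge\Gamma_w(Q)$ for every $w\ge0$.
\end{lemma}
\begin{proof}
Let $y$ be a greedy vector with order $\prec$. Scan the vertices in this order, and \emph{offer} each $v$ with a probability $a_v$, using independent coins. Accept an offered vertex if it has no neighbour in the set $A$ accepted so far. We choose the numbers $a_v$ inductively so that $v$ is accepted with probability exactly $y_v$.

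When $v$ is reached, $A$ is determined by $G-v$ and the earlier coins. By (B), the chain rule and Jensen's inequality, the probability that $v$ has no neighbour in $A$ is at least
\[
\E e^{-(QA)_v}\ge\exp\Bigl(-\sum_{u\prec v}q_{uv}y_u\Bigr)\ge y_v .
\]
So a suitable $a_v\in[0,1]$ exists. Fix an outcome of the coins for which the expected accepted weight is at least $w\cdot y$. Let $\pi$ list the offered vertices first, in the order $\prec$. Then $\Gr_\pi$ contains the accepted set.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:online}}]
We may assume $\eta>0$. Let $u_i$ be the $i$th chosen vertex and $a_i$ the indicator that it is accepted. Let $y_i$ be the conditional expectation of $a_i$ just before the edges at $u_i$ are shown. Those edges are still unexposed, so $y_i\le\exp(-\sum_{j<i}q_{u_iu_j}a_j)$.

Put $\lambda=\eta/q_*$. Since $1-e^{-t}\ge(1-\eta)t$ on $[0,\eta]$, for each fixed $v$ the process
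\[
\exp\Bigl(\lambda\sum_{j\le i}q_{vu_j}\bigl((1-\eta)y_j-a_j\bigr)\Bigr)
\]
is a nonnegative supermartingale starting at $1$. With probability at least $1-1/n$, none of these $n$ processes ever exceeds $n^2=e^{\lambda\eta}$. On that event,
\[
(1-\eta)y_i\le e^{-\eta}y_i\le\exp\Bigl(-\sum_{j<i}q_{u_iu_j}(1-\eta)y_j\Bigr)\qquad\text{for all } i,
\]
and hence $(1-\eta)\sum_iy_i\le\Gamma(Q)$. Finally, $\E\sum_ia_i=\E\sum_iy_i$, and the exceptional event contributes at most $1$.
\end{proof}

\begin{lemma}\label{lem:examples}
In recursive $(Q,\beta)$-graphs with $q_*\le d/n$ and $d$ fixed, the following are stable: local algorithms of fixed radius, the greedy algorithm in any fixed order, and polynomials $f$ of degree $o(n)$ in the edge indicators with $\E\|f\|_2^2=O(n)$.
\end{lemma}
\begin{proof}
By (B), any $k$ given pairs are all edges with probability at most $(d/n)^k$. Resampling row $v$ changes only pairs containing $v$. A local algorithm of radius $R$ can then change its decision only within distance $R$ of $v$ in one of the two graphs, which is $O(1)$ vertices in expectation.

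If greedy changes its decision at $u\ne v$, then $u$ is adjacent to $v$ in one of the graphs, or greedy also changes its decision at an earlier neighbour of $u$. So one of the graphs contains a path $v,u_1,\dots,u_k=u$ with $u_1,\dots,u_k$ increasing in the order. The expected number of these paths is at most $2\sum_k\binom nk(d/n)^k\le2e^d$.

A monomial of degree at most $D$ involves at most $D$ rows. For a polynomial of degree $D$, the Efron--Stein decomposition therefore gives $\sum_v\E\|f(X)-f(X^{(v)})\|_2^2\le2D\,\E\|f\|_2^2$.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}

The first lemma is the first moment method in the language of entropy.

\begin{lemma}\label{lem:entropy}
If $G$ satisfies (A) and the random set $J$ is always independent in $G$, then $\E\En(J)\le\beta\Ent(J)$.
\end{lemma}

The second says that a little conditioning makes an arbitrary random set behave like a product measure in linear tests.

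\begin{lemma}\label{lem:pin}
Let $I$ be a random subset of $V$, let $W\subseteq V$, let $Z_0$ be a function of $I$, and let $\theta>0$. There is a function $Z$ of $I$, which determines $Z_0$, with the following properties.
\begin{enumerate}
\item[(i)] $\Ent(Z)\le\Ent(Z_0)+\theta\sum_{v\in W}\Ent(I_v)$.
\item[(ii)] Let $\E_z$ denote expectation given $Z=z$, and put $x=\E_zI$. For every value $z$, every $\{0,1\}$-valued function $Y$ of $I$, every vector $a\ge0$ supported on $W$ and every $\eta\in(0,1)$,
\[
(1-\eta)\,(\E_zY)\,(a\cdot x)\le\E_z[Y\,(a\cdot I)]+\frac{\|a\|_\infty}{\theta\eta}\,H(\E_zY).
\]
\end{enumerate}
\end{lemma}

The third is the source of the factor two. Call $x\in[0,1]^V$ \emph{$b$-admissible} if $\En(x_S)\le b\,H(x_S)$ for every $S\subseteq V$.

\begin{lemma}\label{lem:peel}
If $b\ge1$ and $x$ is $b$-admissible, then $\Gamma_w(Q)\ge(1-2q_*^{1/3})\,\dfrac{w\cdot x}{2b}$ for every $w\ge0$.
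\end{lemma}

We also use three elementary bounds, valid for $t\in[0,1]$ and $\eta\in(0,1)$:
\begin{equation}\label{eq:H}
H(t)\le t\log(e/t),\qquad H((1-\eta)t)\ge(1-\eta)H(t),\qquad H((1-\eta)t)\ge\eta(1-\eta)t .
\end{equation}
The second follows from concavity and the third from $H(t')\ge t'\log(1/t')$.

\section{Lower Bounds for the Greedy Algorithm}\label{sec:lower}

If $q_*=0$, then the all-ones vector is a greedy vector and both theorems are immediate. Assume from now on that $q_*>0$.

\subsection{The unweighted case}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:half}}]
Let $I$ be a maximum independent set of $G$ and put $k=\E|I|$. Set $\eta=\xi^{1/5}$; we may assume $\eta<1/6$. Apply Lemma~\ref{lem:pin} with $W=V$, constant $Z_0$ and $\theta=q_*/\eta^2$. By concavity of $H$ and \eqref{eq:H},
\[
\Ent(Z)\le\theta\,nH(k/n)\le\theta k\log(en/k)=\eta^3k .
\]
Put $x=\E[I\mid Z]$, $x'=(1-\eta)x$ and $b=\beta(1+2\eta)$. For each value of $Z$, choose a set $S$ maximising $\En(x'_S)-bH(x'_S)$, and let $R=V\setminus S$. For $T\subseteq R$ we have $\En(x'_{S\cup T})\ge\En(x'_S)+\En(x'_T)$, so maximality shows that $x'_R$ is $b$-admissible. Comparison with the empty set gives
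\begin{equation}\label{eq:violate}
\En(x'_S)\ge bH(x'_S).
\end{equation}
It remains to show that $S$ carries little mass.

For $v\in S$, use Lemma~\ref{lem:pin}(ii) with $Y=I_v$ and $a_u=\frac12q_{uv}\mathbf 1\{u\in S\}$. Summing over $v\in S$ and averaging over $Z$ gives
\[
(1-\eta)\,\E\En(x_S)\le\E\En(I\cap S)+\eta\,\E H(x_S).
\]
The set $I\cap S$ is independent, and its entropy is at most $\Ent(Z)+\E H(x_S)$ because $Z$ determines $S$. By Lemma~\ref{lem:entropy},
\[
(1-\eta)\,\E\En(x_S)\le\beta(1+\eta)\,\E H(x_S)+\beta\Ent(Z).
\]
Multiplying by $1-\eta$ and using \eqref{eq:H}, we obtain $\E\En(x'_S)\le\beta(1+\eta)\E H(x'_S)+\beta\Ent(Z)$. Together with \eqref{eq:violate} and the last bound in \eqref{eq:H}, this yields
\[
\eta^2\,\E|x'_S|\le\eta\,\E H(x'_S)\le\Ent(Z)\le\eta^3k .
\]
Since $\E|x'|=(1-\eta)k$, some value of $Z$ has $|x'_R|\ge(1-2\eta)k$. Also $q_*\le\xi$, so $q_*^{1/3}\le\eta$. Lemma~\ref{lem:peel} now gives
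\[
\Gamma(Q)\ge\frac{(1-2\eta)^2}{1+2\eta}\cdot\frac{k}{2\beta}\ge\frac{1-6\eta}{2\beta}\,k.\qedhere
\]
\end{proof}

\subsection{Arbitrary weights}

With unequal weights, the information $Z$ needed for many light vertices could reveal everything about a few heavy ones. We avoid this by conditioning in stages, from heavy to light.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weighted}}]
Normalise so that $\max_vw_v=1$. Let $I$ be an independent set of maximum weight, and put $\mu=\E I$ and $k=w\cdot\mu\ge1$. Set
\[
\eta=\eps/11,\qquad m=\lceil1/\eta\rceil,\qquad \Lambda=\log(en/\eta),\qquad\rho=\Lambda/\eta^3,\qquad\theta=\sqrt{q_*}.
\]
Since $\log n\ge\log3>1$, we can choose $C=C(\eps)$ so that the hypothesis implies
\begin{equation}\label{eq:small}
q_*^{1/3}\le\eta\qquad\text{and}\qquad2\theta\Lambda\rho^{m+1}\le\eta .
\end{equation}

\emph{Blocks.} Discard the vertices with $w_v<\eta/n$ or $\mu_v<\eta/n$. They contribute at most $\eta\le\eta k$ to $k$. For each remaining $v$ and each indicator $Y\le I_v$, monotonicity of $t\log(e/t)$ on $[0,1]$ gives
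\begin{equation}\label{eq:Lambda}
\Ent(Y)\le\Lambda\mu_v .
\end{equation}
Divide the remaining vertices into layers $\{v:\rho^{-\ell-1}<w_v\le\rho^{-\ell}\}$, $\ell\ge0$. Discard the layers in one residue class modulo $m$, chosen to contribute at most $\eta k$. The runs of consecutive surviving layers form nonempty blocks $W_1,W_2,\dots$, listed from heavy to light. There are at most $\Lambda$ blocks.

Let $\omega_j$ be the largest weight in $W_j$ and let $k_j=|\mu_{W_j}|$. Write $W_{<j}=\bigcup_{i<j}W_i$ and $k_{<j}=\sum_{i<j}k_i$. For $u\in W_i$ we have $\omega_i\le\rho^mw_u$, and $\omega_j\le\rho^{i-j}w_u$ whenever $j>i$. Therefore
\begin{equation}\label{eq:blocks}
\sum_j\omega_jk_j\le\rho^mk,\qquad\sum_j\omega_jk_{<j}\le2k/\rho .
\end{equation}

\emph{Conditioning.} Let $Z_0$ be constant. Obtain $Z_j$ from Lemma~\ref{lem:pin}, applied with $W_j$ and $Z_{j-1}$. By \eqref{eq:Lambda}, $\Ent(Z_j)\le\theta\Lambda(k_j+k_{<j})$. Put $x_v=\E[I_v\mid Z_j]$ for $v\in W_j$, and $x_v=0$ outside the blocks. Let $x'=(1-\eta)x$ and $b=\beta(1+\eta)$. For $y\in[0,1]^V$ and $S\subseteq W_j$, define
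\[
\En_j(y;S)=\En(y_S)+y_S\cdot Qy_{W_{<j}} .
\]
Choose $S_j\subseteq W_j$, as a function of $Z_j$, to maximise $\En_j(x';S)-bH(x'_S)$, and let $R=\bigcup_j(W_j\setminus S_j)$. The function $\En_j(x';\cdot)$ is superadditive on disjoint sets, so $\En_j(x';T)\le bH(x'_T)$ for all $T\subseteq W_j\setminus S_j$. For $T\subseteq R$ we have $\En(x'_T)\le\sum_j\En_j(x';T\cap W_j)$. Hence $x'_R$ is $b$-admissible.

\emph{The removed mass.} For $v\in W_j$ let $Y_v=I_v\mathbf 1\{v\in S_j\}$, so that $\E[Y_v\mid Z_j]=x_v\mathbf 1\{v\in S_j\}$. We apply Lemma~\ref{lem:pin}(ii) to $Y_v$ and $Z_i$, for each $i\le j$. For $i<j$ take $a_u=q_{uv}\mathbf 1\{u\in W_i\}$, and for $i=j$ take $a_u=\frac12q_{uv}\mathbf 1\{u\in S_j\}$. In both cases $a\cdot x$ is determined by $Z_i$, and hence by $Z_j$. Averaging gives
\[
(1-\eta)\,\E\bigl[x_v\mathbf 1\{v\in S_j\}(a\cdot x)\bigr]\le\E[Y_v(a\cdot I)]+\theta\Lambda\mu_v/\eta ,
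\]
where we used \eqref{eq:Lambda} and $q_*/\theta=\theta$. Summing over $v\in W_j$ and $i\le j$,
\[
(1-\eta)\,\E\En_j(x;S_j)\le\E\En\bigl(I\cap(S_j\cup W_{<j})\bigr)+\theta\Lambda^2k_j/\eta .
\]
The independent set on the right has entropy at most $\Ent(Z_j)+\E H(x_{S_j})+\Lambda k_{<j}$. Apply Lemma~\ref{lem:entropy}, multiply by $1-\eta$ and use \eqref{eq:H}. This gives
\[
\E\En_j(x';S_j)\le\beta\bigl(\E H(x'_{S_j})+e_j\bigr),\qquad\text{where } e_j=2\Lambda k_{<j}+2\theta\Lambda^2k_j/\eta .
\]
On the other hand, $\En_j(x';S_j)\ge\beta(1+\eta)H(x'_{S_j})$ by the choice of $S_j$. As before, it follows that $\E|x'_{S_j}|\le e_j/\eta^2$. By \eqref{eq:blocks} and \eqref{eq:small},
\[
\sum_j\E[w\cdot x'_{S_j}]\le\bigl(4\eta+2\theta\Lambda\rho^{m+1}\bigr)k\le5\eta k .
\]
Since $\E[w\cdot x']\ge(1-\eta)(1-2\eta)k$, some outcome has $w\cdot x'_R\ge(1-8\eta)k$. Lemma~\ref{lem:peel} gives $\Gamma_w(Q)\ge(1-11\eta)k/(2\beta)$.
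\end{proof}

\section{Upper Bound for Stable Algorithms}\label{sec:upper}

This section proves Theorem~\ref{thm:stable}. Condition (B) will not be used. If $y$ is a greedy vector for $Q/\beta$, then $y/\beta$ is one for $Q$, so $\Gamma(Q/\beta)\le\beta\Gamma(Q)$. Replacing $Q,K,\eps$ by $Q/\beta,2K,\eps/2$, we may therefore assume $\beta=1$. Put
\[
\sigma=\frac{\eps}{20K},\qquad\nu=\frac{\sigma^2}8,\qquad M=1+\Bigl\lceil\frac{16K}{\nu\sigma^2}\Bigr\rceil,\qquad s=\sigma^2\log d,\qquad\Phi=\frac{n\log d}{d}.
\]
We take $d$ large in terms of $\eps$ and $K$, and then let $n\to\infty$. Constants in the asymptotic notation may depend on $d$.

\subsection{First moment estimates}

The constant vector with entries $\log d/(2d)$ has all loads at most $\frac12\log d$, so it is a greedy vector. Thus $\Gamma:=\Gamma(Q)\ge\Phi/2$. By (A) and \eqref{eq:D}, every fixed set $U$ and integer $k\ge1$ satisfy
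\begin{equation}\label{eq:first}
\P\{\alpha(G[U])\ge k\}\le\exp\Bigl(k\Bigl[2+\log\frac{|U|}k-\frac{dk}{2Kn}\Bigr]\Bigr).
\end{equation}
Take $k=\lceil3K\lambda\Phi\rceil$, with $\lambda\in\{1,\sigma,\nu/(3K)\}$. For large $d$ we get
\begin{equation}\label{eq:first2}
|U|\le3KMd^{\lambda}\Phi\quad\Longrightarrow\quad\P\{\alpha(G[U])>3K\lambda\Phi\}\le e^{-\Omega(n)}.
\end{equation}
In particular, $\alpha(G)\le3K\Phi$ w.h.p.

Suppose the theorem fails, and pass to a subsequence on which the failure probability is bounded away from zero. By Markov's inequality, we may fix the seed so that this remains true and $f$ remains stable. There is then a set $\Omega_0$ of values of $X$, of probability bounded away from zero, on which we can choose an independent set $I=I(X)$ with
\[
(1+\eps)\Gamma<|I|\le3K\Phi,\qquad\|f(X)-I\|_2^2\le n/d .
\]

\subsection{An overloaded core}

Apply Lemma~\ref{lem:pin} to the law of $I$ given $\Omega_0$, with $W=V$, constant $Z_0$ and $\theta=d^3/n$. Then $\Ent(Z)\le d^3$, so some value $z$ has conditional probability at least $e^{-d^3}$. The event $\Omega_1=\Omega_0\cap\{Z=z\}$ thus has probability bounded away from zero. Define the deterministic quantities
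\[
x=\E[I\mid\Omega_1],\qquad h_v=-\log\max\{x_v,1/d\}\in[0,\log d].
\]

\begin{claim}\label{cl:core}
There is a set $S$ with $|x_S|\ge\eps\Phi/4$ such that $(Qx_S)_v>h_v+s$ for every $v\in S$.
\end{claim}
\begin{proof}
Start with $S=V$, and repeatedly delete a vertex $v\in S$ with $(Qx_S)_v\le h_v+s$ until there is none. We bound the deleted mass.

Let $B=\{v:h_v<\sigma\log d\}$. Each $v\in B$ has $x_v>d^{-\sigma}$, so $|B|\le3Kd^\sigma\Phi$. By \eqref{eq:first2} with $\lambda=\sigma$, we have $|x_B|=\E[|I\cap B|\mid\Omega_1]\le4K\sigma\Phi$.

Let $R=V\setminus(S\cup B)$, ordered by reversing the order of deletion, and put $y=x_R/(1+\sigma)$. For $v\in R$, the load of $y$ from the predecessors of $v$ is at most $(h_v+s)/(1+\sigma)\le h_v$, while $y_v\le e^{-h_v}$. So $y$ is a greedy vector and $|x_R|\le(1+\sigma)\Gamma$. Hence
\[
|x_S|\ge(\eps-\sigma)\Gamma-4K\sigma\Phi\ge\eps\Phi/4.\qedhere
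\]
\end{proof}

Call $J\subseteq S$ \emph{overloaded} if $|J|\le3K\Phi$ and all but at most $2n/d$ vertices $v\in S$ satisfy $(QJ)_v\ge h_v+s/2$. Since $|S|\ge\eps\Phi/4>2n/d$, some vertex satisfies this inequality. As $q_*\le d/n$, every overloaded set has
\begin{equation}\label{eq:size}
|J|\ge\frac{sn}{2d}=4\nu\Phi .
\end{equation}

Fix $v\in S$ and write $L=(Qx_S)_v\le3K\log d$. Let $Y$ indicate that the load of $I\cap S$ on $v$ is below $L-s/2$. Lemma~\ref{lem:pin}(ii), with $\eta=1/d$ and $a_u=q_{uv}\mathbf 1\{u\in S\}$, gives
\[
\E[Y\mid\Omega_1]\,(s/2-L/d)\le1/d .
\]
For large $d$ this implies $\E[Y\mid\Omega_1]\le1/d$. By Markov's inequality, $I\cap S$ is overloaded with probability at least $1/2$ given $\Omega_1$. So the event
\[
\Omega_2=\Omega_1\cap\{I\cap S\text{ is overloaded}\}
\]
has probability at least some constant $c_0>0$.

\subsection{A path of random graphs}

Let $X(0),X(1),\dots$ be the stationary reversible Markov chain in which every row is resampled independently with probability $t$ at each step, and let $G_i$ be the graph of $X(i)$. The Efron--Stein inequality, applied conditionally on the set of resampled rows, gives
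\[
\E\|f(X(0))-f(X(1))\|_2^2\le t\sum_v\E\|f(X)-f(X^{(v)})\|_2^2 .
\]
By stability we can choose $t=t(n)$ so that $tn\to\infty$ and the right side is $o(n)$. Put $N_0=\lceil(\log d)/t\rceil$ and $N=MN_0=o(n)$.

Call a step of the chain \emph{good} if both of its ends lie in $\Omega_2$ and it changes $f$ by at most $n/d$ in squared norm. Given the rows that are not resampled, the two ends are independent and identically distributed. Both therefore lie in $\Omega_2$ with probability at least $c_0^2$, and a step is good with probability at least $c_0^2/2$ for large $n$.

The Blakley--Roy inequality \cite{BR} states that $u^{\mathsf T}A^Nu\ge(u^{\mathsf T}Au)^N$ for a symmetric nonnegative matrix $A$ and a nonnegative unit vector $u$. Take $u_a=\P\{X=a\}^{1/2}$, and let $A_{ab}$ be $\P\{X(0)=a,X(1)=b\}/(u_au_b)$ if the step from $a$ to $b$ is good, and $0$ otherwise. We obtain
\begin{equation}\label{eq:good}
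\P\{\text{the first $N$ steps are good}\}\ge(c_0^2/2)^N=e^{-o(n)} .
\end{equation}

For sets $J^1,\dots,J^M$, write $U^k=J^1\cup\dots\cup J^k$ and $D^k=J^k\setminus U^{k-1}$. Call the sequence a \emph{ladder} if every $J^k$ is overloaded and is independent in one of $G_0,\dots,G_N$, and
\[
\nu\Phi\le|D^k|\le2\nu\Phi\qquad\text{for }2\le k\le M.
\]
The next two claims contradict \eqref{eq:good}, and so they complete the proof of Theorem~\ref{thm:stable}.

\begin{claim}
The probability that the first $N$ steps are good and no ladder exists is $e^{-\Omega(n)}$.
\end{claim}
\begin{proof}
Let $J_i=I(X(i))\cap S$ if $X(i)\in\Omega_2$, and $J_i=\emptyset$ otherwise. Define stopping times by $i_1=0$ and
\[
J^k=J_{i_k},\qquad i_{k+1}=\min\{i>i_k:|J_i\setminus U^k|\ge\nu\Phi\}.
\]
For $k<M$, condition on the history up to a finite $i_k$. This fixes $U^k$, which has at most $3KM\Phi$ vertices. By Chernoff's bound, except with probability $e^{-\Omega(n)}$, all but $2n/d$ rows are resampled in the next $N_0$ steps. Completing the resampled rows with fresh copies of the others gives a copy of $G$ independent of the history. So \eqref{eq:first2}, with $\lambda=\nu/(3K)$, shows that
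\[
\alpha(G_{i_k+N_0}[U^k])\le\nu\Phi+2n/d\le2\nu\Phi
\]
except with probability $e^{-\Omega(n)}$.

Suppose none of these exceptions occurs and the first $N$ steps are good. By \eqref{eq:size} and induction, $i_{k+1}\le i_k+N_0\le N$ for every $k<M$. In a good step, the triangle inequality gives $|J_i\triangle J_{i+1}|\le9n/d\le\nu\Phi$. The minimality of $i_{k+1}$ then gives $|D^{k+1}|\le2\nu\Phi$. Hence $J^1,\dots,J^M$ is a ladder.
\end{proof}

\begin{claim}
The probability that a ladder exists is $e^{-\Omega(n)}$.
\end{claim}
\begin{proof}
Fix overloaded sets $J^1,\dots,J^M$ with the required sizes $|D^k|$, and fix the time at which each is to be independent. For $k\ge2$, consider the pairs with one end in $D^k$ and the other in $J^k\setminus D^k$. These pairs are distinct for different $k$.

Condition on which rows are resampled at each step. Each pair must be absent from a specified version of the row of its larger end, and distinct versions of rows are independent. Applying (A$'$) to every version, the probability that all the pairs are absent is at most $\prod_{k\ge2}e^{-F_k}$, where
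\[
F_k=\sum_{v\in D^k}\bigl((QJ^k)_v-(QD^k)_v\bigr).
\]
We have $(QD^k)_v\le2\nu\log d=s/4$. So each summand is at least $h_v+s/4$, apart from at most $2n/d$ summands, which are still nonnegative. Since $h_v+s/4\le2\log d$,
\[
F_k\ge\sum_{v\in D^k}h_v+\nu\Phi s/4-4\Phi .
\]

Now take a union bound. There are at most $(N+1)^M$ choices of times and $e^{3K\Phi\log d}$ choices of $J^1$. Given the earlier sets, there are at most $2^{3KM\Phi}$ choices of $J^k\setminus D^k\subseteq U^{k-1}$. The sum over $D^k$ is controlled by
\[
\sum_{D\subseteq V}\prod_{v\in D}e^{-h_v}\le\exp(|x|+n/d)\le e^{4K\Phi}.
\]
The probability of a ladder is therefore at most
\[
(N+1)^M\exp\Bigl(\Phi\Bigl[3K\log d+(M-1)\Bigl(3KM+4K+4-\frac{\nu\sigma^2}4\log d\Bigr)\Bigr]\Bigr).
\]
By the choice of $M$, the square bracket is at most $M(3KM+4K+4)-K\log d$. This is negative for large $d$.
\end{proof}

\section{Recursive Markov Random Graphs}\label{sec:markov}

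Identify $v_j$ with $j$ and put $c=1/(1-r)$. From \eqref{eq:markov} we get the recurrence $p_j=p_{j-1}(1-p_{j-1}/c)$ of \cite{GZ}. Thus $1/p_j-1/p_{j-1}=1/(c-p_{j-1})$, so $p_j$ decreases to zero and $p_j\sim c/j$. Let $V'=\{j:\sqrt n<j\le n\}$. For distinct $i,j\in V'$, define
\[
q_j=\frac{p_{j-1}}{(1-p_{j-1})^2}\sim\frac cj,\qquad q_{ij}=q_{\min\{i,j\}} .
\]
The numbers $q_j$ decrease, and we take $n$ large enough that they are at most $1$.

\begin{lemma}\label{lem:markov}
The graph induced by $\G$ on $V'$, or on any subset of $V'$, is a recursive $(Q,1+o(1))$-graph for the corresponding submatrix. Moreover, $g_n\ge\Gamma(Q)-O(\sqrt n)$.
\end{lemma}
\begin{proof}
Given $X^i_{j-1}$, the odds in favour of $X^i_j=1$ are at most $p_{j-1}/(1-p_{j-1})$. Conditioning also on $X^i_{j+1}$ multiplies them by at most $1/(1-p_j)$. By the Markov property, the odds given all other pairs are at most $q_j$. Since $1/(1+q_j)\ge e^{-q_j}$, condition (B) holds.

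Next, condition on $i$ having no neighbour in some subset of $\{1,\dots,j-1\}$. Then $X^i_{j-1}=1$ has probability at most $p_{j-2}$. So $X^i_j=1$ has probability at least $p_{j-1}(1-p_{j-2})\ge q_j(1-p_{j-2})^3$. The chain rule gives (A$'$) with $\beta=1+o(1)$, and (A) follows because the rows are independent.

For the last assertion, take a greedy vector $y$ with $|y|=\Gamma(Q)$. Suppose that $u$ immediately precedes $v$ in its order and that $u<v$. Write $q=q_{uv}$, exchange the two vertices, and replace their coordinates by
\[
y'_v=y_v(1+qy_u),\qquad y'_u=y_u(1-qy'_v).
\]
We have $y'_v\le y_ve^{qy_u}$ and $0\le y'_u\le y_ue^{-qy'_v}$, so \eqref{eq:greedyvec} holds at $v$ and $u$. Also $0\le y'_v-y_v\le y_u-y'_u$, and $q_{v\ell}\le q_{u\ell}$ for every other vertex $\ell$. Hence no later load increases. The total mass falls by $q^2y_u^2y_v\le q^2$. Sorting into decreasing order exchanges each pair at most once, and so loses at most $n\sum_{j>\sqrt n}q_j^2=O(\sqrt n)$.

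For the resulting vector, the sums $Y_j=\sum_{i\ge j}y_i$ satisfy $Y_j\le Y_{j+1}+e^{-q_jY_{j+1}}$. Let $m_j$ be the expected number of vertices kept from $\{j,\dots,n\}$ by greedy in decreasing order. By (B) and Jensen's inequality, $m_j\ge m_{j+1}+e^{-q_jm_{j+1}}$. The map $t\mapsto t+e^{-q_jt}$ is increasing on $[0,\infty)$, so $m_j\ge Y_j$ for all $j\in V'$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:markov}}]
Give the value $\log c/(3c)$ to each $j>n/2$, and zero to all other vertices. The loads on the support are at most $\frac12\log c$ for large $n$, so this is a greedy vector. Hence
\begin{equation}\label{eq:gamma}
\Gamma(Q)\ge\frac{n\log c}{6c},
\end{equation}
and errors of order $\sqrt n$ are negligible. Deleting the first $\sqrt n$ vertices changes $\alpha$ by at most $\sqrt n$, and $q_*=O(n^{-1/2})$ on $V'$. Part (a) follows from Theorem~\ref{thm:half} and Lemma~\ref{lem:markov}.

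For (b), put $a=\eps/100$, $m=\lfloor an\rfloor$ and $V''=\{m+1,\dots,n\}$. On $V''$, all off-diagonal entries of $Q$ lie in $[c/(2n),2c/(an)]$ for large $n$. So \eqref{eq:D} holds there with $d=2c/a$ and $K=8/a$, and $d\ge d_0(\eps/2,K)$ when $r$ is close to $1$. Regard the first $m$ rows as part of the seed, and restrict the output to $V''$. The algorithm remains stable. By Theorem~\ref{thm:stable}, it w.h.p.\ outputs at most $(1+\eps/2)\Gamma(Q)$ vertices of $V''$, since passing to a submatrix cannot increase $\Gamma$.

On $V'\setminus V''$ we have $q_{ij}/\beta\ge c/(2m)$. For $k=\lceil5m\log c/c\rceil$ and large $c$, the expected number of independent $k$-subsets of this set is at most
\[
\binom mk\exp\Bigl(-\frac{c}{2m}\binom k2\Bigr)\le\exp\bigl(-(\tfrac14-o(1))k\log c\bigr)=o(1).
\]
By \eqref{eq:gamma}, w.h.p.\ the output has at most $k+\sqrt n\le31a\,\Gamma(Q)$ vertices outside $V''$. Its total size is at most $(1+0.81\eps)\Gamma(Q)$, which is at most $(1+\eps)g_n$ for large $n$ by Lemma~\ref{lem:markov}.
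\end{proof}

\section{Proofs of the Technical Lemmas}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:entropy}}]
If $J=J_0$, then $J_0$ is independent. So (A) gives $\En(J_0)\le-\beta\log\P\{J=J_0\}$ for every possible value $J_0$. Average over $J_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pin}}]
Up to relabelling, finitely many functions of $I$ determine $Z_0$. Among them, choose $Z$ to minimise
\[
\Ent(Z)+\theta\sum_{v\in W}\Ent(I_v\mid Z).
\]
Comparison with $Z_0$ proves (i). Splitting the event $\{Z=z\}$ according to $Y$ cannot lower the objective, so
\begin{equation}\label{eq:MI}
\theta\sum_{v\in W}\MI(Y;I_v\mid Z=z)\le H(\E_zY).
\end{equation}
Write $y=\E_zY$. The variational inequality for relative entropy, applied to the test function $-\eta YI_v$, gives
\[
\MI(Y;I_v\mid Z=z)\ge-\eta\,\E_z[YI_v]-\log\bigl(1-(1-e^{-\eta})yx_v\bigr)\ge\eta\bigl((1-\eta)yx_v-\E_z[YI_v]\bigr).
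\]
Multiply by $a_v/\eta$, sum over $v\in W$ and use \eqref{eq:MI} to obtain (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:peel}}]
We may assume that $0<q_*<1/8$ and, after discarding vertices, that every $x_v$ is positive. Put $h_v=H(x_v)/x_v$. We first build an order in which vertices are split into pieces, and then round it.

\emph{Step 1: a vertex of small load.} We claim that for every nonzero $z\in[0,1]^V$ there is a vertex $v$ with
\begin{equation}\label{eq:light}
z_v>0\qquad\text{and}\qquad\sum_uq_{uv}x_uz_u\le b\,h_v(1+z_v).
\end{equation}
Let $S_t=\{v:z_v>t\}$. Since $z_u+z_v\le1+\min\{z_u,z_v\}$, admissibility gives
\begin{align*}
\sum_{v\in S_0}x_v\sum_uq_{uv}x_uz_u&=\sum_{\{u,v\}\subseteq S_0}q_{uv}x_ux_v(z_u+z_v)\\
&\le\En(x_{S_0})+\int_0^1\En(x_{S_t})\,dt\;\le\; b\sum_{v\in S_0}x_vh_v(1+z_v).
\end{align*}
This proves the claim.

\emph{Step 2: a fractional order.} Fix a large integer $L$ and start with $z\equiv1$. While $z\ne0$, choose $v$ as in \eqref{eq:light}, create a \emph{slot} owned by $v$ of mass $x_v/(2bL)$, and decrease $z_v$ by $1/L$. List the slots in the reverse order of their creation. Write $v(i)$ and $m_i$ for the owner and mass of slot $i$, and put
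\[
\ell_i=\sum_{j<i}q_{v(i)v(j)}m_j .
\]
If slot $i$ was created for $v$ in state $z$, then $\ell_i=\frac1{2b}\sum_uq_{uv}x_uz_u\le h_v(1+z_v)/2$. The slots of $v$ have total mass $x_v/(2b)$, and
\[
\sum_{i:\,v(i)=v}m_ie^{\ell_i}\le\frac{x_v}{2L}\sum_{k=1}^Le^{h_v(1+k/L)/2}\;\xrightarrow[L\to\infty]{}\;x_ve^{h_v}\cdot\frac{1-e^{-h_v/2}}{h_v}.
\]
We check that the limit is less than $1$. If $x_v=1$, it is to be read as $1/2$. Otherwise, with $\tau=1/(1-x_v)$, we have
\[
\log(x_ve^{h_v})=\frac{\log\tau}{\tau-1}.
\]
So the first factor decreases in $x_v$, is at most $e$, and equals $2$ at $x_v=1/2$. The second factor decreases in $h_v$ and is at most $1/2$. If $x_v>1/2$, the product is therefore less than $1$. If $x_v\le1/2$, then $h_v\ge2\log2$ by concavity of $H$, and the product is at most $e/(4\log2)<1$. Hence we can fix $L$ so that
\begin{equation}\label{eq:capacity}
\sum_{i:\,v(i)=v}m_ie^{\ell_i}\le1\qquad\text{for every }v.
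\end{equation}

\emph{Step 3: rounding.} Put $\eta=q_*^{1/3}$. Independently, each vertex $v$ picks at most one of its slots, taking slot $i$ with probability $m_ie^{\ell_i}$. This is possible by \eqref{eq:capacity}. Set $y_v=(1-\eta)e^{-\ell_i}$ if $v$ picks slot $i$, and $y_v=0$ if it picks none. Order the vertices by their chosen slots, with the others last.

Given that $v$ picks slot $i$, the sum $B_v=\sum_{u\prec v}q_{uv}y_u$ consists of independent terms in $[0,q_*]$ and has mean $(1-\eta)\ell_i$. By Chebyshev's inequality, the conditional probability that $B_v>\ell_i+\eta$ is at most
\[
\frac{q_*\ell_i}{\eta^2(\ell_i+1)^2}\le\frac\eta4 .
\]
Reset $y_v$ to zero whenever this happens. Every surviving coordinate satisfies $y_v\le e^{-\eta-\ell_i}\le e^{-B_v}$, and resetting only lowers loads. The result is therefore a greedy vector. Its coordinate at $v$ has expectation at least
\[
(1-\eta)(1-\eta/4)\sum_{i:\,v(i)=v}m_i\ge(1-2\eta)\frac{x_v}{2b}.
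\]
Taking the inner product with $w$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BR} G.~R. Blakley and P.~Roy. A H\"older type inequality for symmetric matrices with nonnegative entries. \emph{Proc. Amer. Math. Soc.} 16 (1965), 1244--1245.

\bibitem{BJR} B.~Bollob\'as, S.~Janson and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31 (2007), 3--122.

\bibitem{BH} F.~Brand\~ao and A.~Harrow. Product-state approximations to quantum states. \emph{Comm. Math. Phys.} 342 (2016), 47--80.

\bibitem{BJL} G.~Brightwell, S.~Janson and M.~Luczak. The greedy independent set in a random graph with given degrees. \emph{Random Structures Algorithms} 51 (2017), 565--586.

\bibitem{DHM} M.~Dole\v{z}al, J.~Hladk\'y and A.~M\'ath\'e. Cliques in dense inhomogeneous random graphs. \emph{Random Structures Algorithms} 51 (2017), 275--314.

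\bibitem{FS} O.~Frank and D.~Strauss. Markov graphs. \emph{J. Amer. Statist. Assoc.} 81 (1986), 832--842.

\bibitem{Frieze} A.~Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81 (1990), 171--175.

\bibitem{GKW} D.~Gamarnik, E.~K{\i}z{\i}lda\u{g} and L.~Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450.

\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.} 45 (2017), 2353--2376.

\bibitem{GM} G.~Grimmett and C.~McDiarmid. On colouring random graphs. \emph{Math. Proc. Cambridge Philos. Soc.} 77 (1975), 313--324.

\bibitem{GZ} A.~Gupte and Y.~Zhu. Large independent sets in recursive Markov random graphs. arXiv:2207.04514.

\bibitem{HMU} S.~H. Hassani, N.~Macris and R.~Urbanke. Threshold saturation in spatially coupled constraint satisfaction problems. \emph{J. Stat. Phys.} 150 (2013), 807--850.

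\bibitem{HS2} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. Preprint, 2023.

\bibitem{HS} B.~Huang and M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

\bibitem{IK} M.~Isaev and M.~Kang. On the chromatic number in the stochastic block model. arXiv:2109.00737.

\bibitem{Karp} R.~Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976, 1--19.

\bibitem{KMMS} M.~Krivelevich, T.~M\'esz\'aros, P.~Michaeli and C.~Shikhelman. Greedy maximal independent sets via local limits. \emph{Random Structures Algorithms} 64 (2024), 986--1015.

\bibitem{MPST} A.~Martinsson, K.~Panagiotou, P.~Su and M.~Truji\'c. The chromatic number of dense random block graphs. arXiv:2007.07700.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008), 385--403.

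\bibitem{PW} W.~Perkins and Y.~Wang. On the hardness of finding balanced independent sets in random bipartite graphs. In \emph{Proc. SODA}, 2024.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.

\bibitem{RV} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.} 45 (2017), 1543--1577.

\bibitem{Wein} A.~S. Wein. Optimal low-degree hardness of maximum independent set. \emph{Math. Stat. Learn.} 4 (2021), 221--251.

\end{thebibliography}

\end{document}
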